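\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eop}{\ \ensuremath{\blacksquare}\medskip}

\title{A short proof for H\'enon's transportation algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that H\'enon's mechanical algorithm solves every $m\times n$ transportation problem in at most $\binom{m+n}{m}-1$ cycles, for arbitrary real data and arbitrary choices at ties. The run is split into two pieces, each with one rod fewer to follow, and the bound comes from Pascal's rule. The same splitting shows that the worst case for $m=n$ is exactly $3\times2^{n-1}-2$ cycles, as H\'enon conjectured.
\end{abstract}

\section{Introduction}

We present here a simpler proof of the main result of H\'enon \cite{Hen}: the algorithm suggested by his mechanical model always stops, within $\binom{m+n}{m}-1$ cycles, at an optimal solution of the transportation problem (Section~6 and Appendix~A.1 of that paper; Theorem~\ref{th:main} below).

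Optimality is an instance of complementary slackness. The difficulty is termination. The data may be degenerate and ties may be resolved at will, so that a cycle of the algorithm can leave every height and every force unchanged. H\'enon deals with this by dividing a tree into levels, ordering the sequences of level sizes in an alternating lexicographic way, proving that each cycle advances in that order, and counting the sequences. We replace these four stages by one induction, which only asks on which side of a cut each node lies. Other related work is discussed in Section~\ref{s:comments}.

Section~\ref{s:problem} states the problem. Section~\ref{s:model} recalls the mechanical model and, for completeness, proves the two theorems of \cite{Hen} about it; nothing there is new. In Section~\ref{s:formal} we define the algorithm and justify it; the new argument is Section~\ref{s:termination}. An example follows in Section~\ref{s:example}. The Appendix, which the main proof does not use, settles the question on the maximal number of cycles left open in \cite{Hen}. No outside result is needed.

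\section{The problem}
\label{s:problem}

The data are real numbers $c_{ij}$, $a_i\ge0$, $b_j\ge0$ ($1\le i\le m$, $1\le j\le n$) such that
\begin{equation}
\sum_i a_i=\sum_j b_j. \label{balance}
\end{equation}
A matrix $f_{ij}\ge0$ with row sums $a_i$ and column sums $b_j$ is a {\em feasible solution}. It is {\em optimal} if no feasible solution gives a larger value of $\sum c_{ij}f_{ij}$. Zero weights are allowed, and no genericity is assumed.

\section{The mechanical model}
\label{s:model}

The model consists of horizontal {\em rods} which slide vertically: {\em rows} $A_i$, of weight $a_i$ and height $\alpha_i$, and below them {\em columns} $B_j$, of weight $-b_j$ and height $\beta_j$. Studs between them impose
\begin{equation}
\gamma_{ij}:=\alpha_i-\beta_j-c_{ij}\ge0. \label{gap}
\end{equation}
The potential energy is $U=\sum a_i\alpha_i-\sum b_j\beta_j$. For every feasible $f$,
\begin{equation}
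\sum_{i,j}c_{ij}f_{ij}=U-\sum_{i,j}\gamma_{ij}f_{ij}\le U. \label{duality}
\end{equation}

The law of motion postulated in \cite{Hen} is that the rods move in aggregates, an aggregate $S$ of total weight $M(S)$ having velocity $-M(S)$.

\begin{theorem}
The motion comes to rest in finite time.
\end{theorem}
Proof: we have $dU/dt=-\sum_S M(S)^2$. This expression has finitely many possible values, so it stays below a negative constant as long as something moves. But $U$ is bounded below by (\ref{duality}), applied to $f_{ij}=a_ib_j/\sum_k a_k$ (or to $f=0$ if all weights vanish).\eop

At equilibrium the forces in the studs balance the weights, that is, they form a feasible solution; and they vanish where there is no contact.

\begin{theorem}
\label{th:opt}
If the heights satisfy (\ref{gap}), a feasible solution which vanishes wherever $\gamma_{ij}>0$ is optimal. In particular the forces at equilibrium are optimal.
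\end{theorem}
Proof: such a solution gives equality in (\ref{duality}).\eop

\section{Definition and justification of the algorithm}
\label{s:formal}

\subsection{Definitions}

The algorithm maintains the heights and a graph, whose nodes are the rods and two {\em stops} $P$ and $Q$. We call the rows and $P$ {\em upper} nodes, the columns and $Q$ {\em lower} nodes. An edge has one of the forms $A_iB_j$, $A_iQ$, $PB_j$; thus it has an upper end and a lower end. It carries a number, its {\em force}. A {\em state} is the value of these objects after the initialization or after a complete cycle.

\subsection{Properties}

Every state will have the following properties.
\begin{description}
\item[P1] The graph consists of two trees, one containing $Q$ and the other $P$.
\item[P2] All $\gamma_{ij}\ge0$, with equality when $A_iB_j$ is an edge.
\item[P3] The forces are non-negative. They add up to $a_i$ at $A_i$, and to $b_j$ at $B_j$.
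\end{description}
A node is {\em moving} if it is in the tree of $Q$, and {\em fixed} otherwise; these are the two {\em sides}. A state is {\em final} if one of the stops is isolated. Any other state has a moving row and a fixed column.

\subsection{Algorithm}

The steps are those of \cite{Hen}. After Step~1, the {\em cycle} formed by Steps 2 to 5 is repeated until the state is final.

\paragraph{Step 1: Initialize.}
Take the edges $A_iQ$ with forces $a_i$ and the edges $PB_j$ with forces $b_j$. Put the columns at height $0$ and the rows at a common height greater than all $c_{ij}$. Then P1 to P3 hold.

\paragraph{Step 2: Descent.}
Lower all moving rods by $d$, the least $\gamma_{ij}$ with $A_i$ moving and $B_j$ fixed. Only these $\gamma_{ij}$ decrease, and those within a tree do not change, so P2 is preserved.

\paragraph{Step 3: Contact.}
For any pair which attained the minimum, create the edge $A_iB_j$, with force $0$. It has $\gamma_{ij}=0$, and it joins the two trees into one.

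\paragraph{Step 4: Readjustment.}
Number the edges of the path from $Q$ to $P$, starting with 1. Let $\lambda$ be the least force on an odd edge. Subtract $\lambda$ on the odd edges and add it on the even ones. Each rod on the path meets one edge of each kind, so P3 is preserved.

\paragraph{Step 5: Breaking.}
Delete any odd edge of the path whose force is now $0$. This restores P1.

\medskip

The path starts at a lower node, so it runs through the odd edges from lower end to upper end. It runs through the new edge the other way. That edge is therefore even and survives Step~5, which leaves its two ends on the same side. We obtain two rules.
\begin{description}
\item[R1] In the state before an edge is created, its upper end is moving and its lower end is fixed. In the state after an edge is deleted, its upper end is fixed and its lower end is moving.
\item[R2] In every cycle some rod changes sides.
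\end{description}

\begin{theorem}[H\'enon]
\label{th:main}
For all data, and for all choices in Steps 3 and 5, the algorithm stops after at most $\binom{m+n}{m}-1$ cycles. The forces on the edges $A_iB_j$, completed by zeros, then form an optimal solution.
\end{theorem}

\subsection{Termination}
\label{s:termination}

An {\em interval} is a finite set of consecutive states of the run.

\begin{lemma}
\label{l:split}
Apart from at most one state, an interval $I$ is covered by two subintervals $I_1$ and $I_2$ with the following property. Unless $I_1$ is empty, some row which changes sides in $I$ is moving throughout $I_1$. Unless $I_2$ is empty, some column which changes sides in $I$ is moving throughout $I_2$.
\end{lemma}
Proof: let $X$ be the set of nodes which are moving throughout $I$; it contains $Q$. Suppose that in some state of $I$ an edge joins $X$ to a node $v\notin X$. Then $v$ is moving in that state, so it is a rod which changes sides in $I$.

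(i) If $v$ is a row, call the state {\em early}. The lower end of the edge is in $X$, so by R1 the edge was not created during $I$. Hence $v$ has been moving since the beginning of $I$.

(ii) If $v$ is a column, call the state {\em late}. The upper end of the edge is in $X$, so by R1 the edge is not deleted during $I$. Hence $v$ keeps moving until the end of $I$.

Let $I_1$ run from the beginning of $I$ to the last early state, and $I_2$ from the first late state to the end of $I$; each is empty if there is no such state. The remaining states are consecutive. In each of them no edge leaves $X$, so the set of moving nodes is exactly $X$. By R2 there is at most one of them.\eop

It follows, by induction on $p+q$ ($p,q\ge1$), that {\em an interval in which fewer than $p$ rows and fewer than $q$ columns change sides has at most $\binom{p+q}{p}-1$ states.} Indeed, a non-empty $I_1$ satisfies the hypothesis for $(p-1,q)$, and a non-empty $I_2$ for $(p,q-1)$; in particular $I_1$ is empty when $p=1$, and $I_2$ when $q=1$. In all cases,
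\begin{equation}
|I|+1\le(|I_1|+1)+(|I_2|+1)\le\binom{p+q-1}{p-1}+\binom{p+q-1}{p}=\binom{p+q}{p}.
\end{equation}

Now take the states from which the first $N$ cycles start. In the last of them each stop still has an edge. Edges at the stops are never created in a cycle, so these two edges have been there all along. Thus at least one row and one column have not changed sides, and $N\le\binom{m+n}{m}-1$.

\subsection{Solution}

In the final state, let $f_{ij}$ be the force on $A_iB_j$, or $0$ if this edge is absent. By P3 the total force is $\sum a_i-\sum f_{ij}$ at $Q$, and $\sum b_j-\sum f_{ij}$ at $P$. These totals are equal by (\ref{balance}), and one of the stops is isolated. So all forces at the stops vanish, and $f$ is feasible. By P2 and Theorem~\ref{th:opt} it is optimal. This completes the proof of Theorem~\ref{th:main}.\eop

\section{Example}
\label{s:example}

The $3\times4$ run worked out in Section~5 of \cite{Hen} has six non-final states:
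\[
\begin{array}{|l|cccccc|}
\hline
\text{state} & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
\text{moving rows} & 1,2,3 & 1,2,3 & 1,2,3 & 2,3 & 1,2,3 & 2\\
\text{moving columns} & - & 1 & 1,2 & 1 & 1,2,4 & -\\
\hline
\end{array}
\]
Here $X=\{Q,A_2\}$. The edge $A_3Q$ makes states 1 to 5 early, no state is late, and state 6 is left over. For the interval formed by states 1 to 5 we have $X=\{Q,A_2,A_3\}$. The edge $A_1Q$ gives $I_1=\{1,2,3\}$, and the edge $A_3B_1$ gives $I_2=\{2,3,4,5\}$. The two pieces overlap, which is harmless for an upper bound.

\section{Final comments}
\label{s:comments}

1. If no bound is wanted, termination is quicker still. In an endless run, let $X$ be the set of nodes which are moving from some time on. By R1, each edge touching $X$ eventually can no longer be created, or can no longer be deleted; so these edges cease to change. The ends of those which remain then belong to $X$. Hence the set of moving nodes is $X$ for ever, contrary to R2.

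2. The Addendum of \cite{Hen} identifies the algorithm with the parametric network simplex algorithm of \cite[pp.~433--437]{AMO}. The verification of P1 to P3 and the optimality argument are the standard ones, as the referee quoted there points out. The general network simplex method can cycle \cite{Cun79}. The usual remedies, such as strongly feasible trees \cite{Cun76}, restrict the choice of pivots, and so do not give Theorem~\ref{th:main}.

3. After H\'enon's own proof, the closest argument known to us is that of Watanabe, Tanaka and Watanabe \cite[Theorem~5.1]{WTW}. They show that the network simplex method, which also keeps two trees when applied to maximum flows, cannot cycle on that problem. They divide a tree into levels and reach a contradiction at the first level containing an edge which leaves and returns; they state no bound on the number of pivots. The observation behind R1 is present in both of these proofs. What we add is Lemma~\ref{l:split}, which makes the levels unnecessary and gives termination and the bound together.

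\appendix
\section{The maximal number of cycles}

Let $Z(m,n)$ be the largest number of cycles, or equivalently of non-final states, over all data and all choices. H\'enon \cite[Appendix~A]{Hen} stated that $Z(n,n)\ge3\times2^{n-1}-2$, omitting the proof. He obtained the reverse inequality by computer for $n\le10$, and suggested that it holds in general.

\begin{theorem}
\label{th:exact}
For all $n\ge1$,
\[
Z(n,n)=3\times2^{n-1}-2,\qquad Z(n,n+1)=2^{n+1}-2.
\]
\end{theorem}

\subsection{Upper bound}

Write $X(I)$ for the set of nodes which are moving throughout the interval $I$. We show by induction on $k$ that {\em at most $2^k-1$ states of $I$ have fewer than $k$ moving nodes outside $X(I)$.} This is clear for $k=0$. For $k\ge1$ apply Lemma~\ref{l:split}. If such a state lies in $I_1$, it has fewer than $k-1$ moving nodes outside $X(I_1)$, and likewise for $I_2$. The count is therefore at most $2(2^{k-1}-1)+1=2^k-1$.

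When $I$ is the set of all non-final states, $X(I)$ contains $Q$ and a row (Section~\ref{s:termination}). So at most $2^k-1$ of these states have $k$ or fewer moving rods. The rules R1 and R2 are unchanged if we exchange rows with columns, $P$ with $Q$, and moving with fixed. So at most $2^l-1$ of these states have $l$ or fewer fixed rods. If $k+l=m+n-1$, every state is of one of the two kinds, and
\begin{equation}
Z(m,n)\le2^k+2^l-2.
\end{equation}
The choices $(k,l)=(n,n-1)$ and $(n,n)$ give the upper bounds in Theorem~\ref{th:exact}.

\subsection{Lower bound}

We make a smaller run go forwards and then backwards. This doubling idea comes from Zadeh's networks \cite{Zad}; see also \cite[Section~3]{DS}.

Take all $a_i$, $b_j$, $c_{ij}$ equal to zero, as the definition in \cite{Hen} permits. (H\'enon's own example has positive weights; we do not analyse it.) Every choice is then a tie. Hence a cycle can join any moving row to any fixed column and delete any edge, provided that P1 and R1 are respected.

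Suppose that an $m\times n$ run begins with non-final states $s_1,\dots,s_N$, and that in $s_N$ the stop $Q$ has a single neighbour $A$ and the stop $P$ a single neighbour $B$. Add a row $A^*$ and a column $B^*$. Let $\bar s_t$ be the state obtained from $s_t$ by renaming $P$ as $A^*$ and $Q$ as $B^*$, and attaching new stops by the edges $A^*Q$ and $PB^*$. This exchanges the sides of all the old rods.

In the larger problem, first follow $s_1,\dots,s_N$, leaving $A^*$ on $Q$ and $B^*$ on $P$. Then perform three cycles:
\[
\begin{array}{|c|l|c|}
\hline
\text{create} & \text{path} & \text{delete}\\
\hline
AB & Q\,A\,B\,P & AQ\\
A^*B & Q\,A^*B\,P & PB\\
AB^* & Q\,A^*B\,A\,B^*P & AB\\
\hline
\end{array}
\]
The result is $\bar s_N$. Finally follow $\bar s_N,\dots,\bar s_1$. This is allowed: R1 is unchanged when time is reversed and the sides are exchanged, and every edge to be created now joins two rods.

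We have found $2N+2$ non-final states, and in the last one each stop again has a single neighbour. So the construction can be repeated, and $N+2$ doubles each time. We start from $N=1$ for the $1\times1$ problem, and from $N=2$ for the $1\times2$ problem (create $A_1B_1$, delete $PB_1$). This gives the lower bounds in Theorem~\ref{th:exact}.\eop

\end{document}
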